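\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\aux}{\mathrm{aux}}

\begin{document}

\title{Worst-Case Jensen-Shannon Information Counts Support Vectors in Norm-Bounded Overparameterized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jensen-Shannon generalization bound of Aminian, Toni and Rodrigues stays finite where mutual information diverges. We study how small it can be for an accurate learner in a linear model. The loss is any bounded Lipschitz function, convex or not, of a fixed number of linear features. Inputs and weights have norm at most one, and both risk and information are taken in the worst case over data distributions. Let $\Phi(k)$ be the worst-case excess risk of the best randomized predictor spanned by $k$ inputs on average. We prove that, for fixed $k>0$, the least excess risk of an algorithm whose individual-sample Jensen-Shannon informations sum to at most $(k\log 2)/2$ converges to $\Phi(k)$ when the sample size $n$ and the dimension $d$ satisfy $n\to\infty$ and $d/n\to\infty$. The lower bound comes from a representer theorem that involves no loss function. In the same limit, for permutation-invariant algorithms and bounds of order $n^{-1/2}$ scaled by the range of the loss, the best auxiliary distributions gain exactly a factor $\sqrt{2\log 2}$ over the Jensen-Shannon choice, while the mutual information bound allows no improvement on the zero predictor. These obstructions disappear when $d/n\to0$. For rank-one principal component analysis, $\Phi(k)=(1+\sqrt k)^{-2}$ at every integer $k$.
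\end{abstract}

\begin{IEEEkeywords}
Generalization Error Bounds, Jensen-Shannon Information, Lower Bounds, Sparse Approximation
\end{IEEEkeywords}

\section{Introduction}

A learning algorithm whose output says little about its training set cannot overfit by much. Russo and Zou~\cite{RZ} and Xu and Raginsky~\cite{XR} made this precise with mutual information, and Bu \textit{et al.}~\cite{BZV} showed that it suffices to examine one training example at a time. An accurate algorithm must nevertheless depend on its data, which limits what any such bound can certify.

Aminian, Toni and Rodrigues~\cite{ATR} compare the joint law of the hypothesis and an example with the product of its marginals through a third, auxiliary distribution. Taking the equal mixture of the two gives a bound in terms of Jensen-Shannon information. It is always finite, and they show that it beats the mutual information bound when every example contributes at least $8(\log2)^2$ nats. Other auxiliary distributions are studied in~\cite{AMTR}. We ask how small the Jensen-Shannon bound can be at a given accuracy, and how much a better auxiliary distribution can gain.

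The closest earlier lower bounds concern convex problems. Livni~\cite{Livni} showed that mutual information must grow with the dimension. For the conditional mutual information (CMI) of~\cite{SZ}, Attias \textit{et al.}~\cite{Attias} proved lower bounds of order $\epsilon^{-2}$ and $\epsilon^{-1}$ at excess risk $\epsilon$ on two specific problems, and matched these orders by training on a subsample. Voitovych \textit{et al.}~\cite{Voit} bound the number of traceable examples in $\ell_p$ geometries. Yueksel~\cite{Yueksel} shows that, for a family of smooth convex losses of a linear predictor, even the loss differences carry order $n$ bits at the optimal sample size. These works determine orders of magnitude. We obtain an exact limit for every bounded Lipschitz loss. Our bounds do not replace theirs, because we need a larger dimension when the accuracy shrinks at the statistical rate.

We consider linear models with bounded inputs and weights, and we require every guarantee to hold for all data distributions. Our contributions are as follows.
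\begin{enumerate}
\item We prove a representer theorem for algorithms that reveal little information. Suppose that the total Jensen-Shannon information is at most $(k\log2)/2$ and that $d/n$ is large. Then, on a randomly embedded and slightly perturbed copy of any fixed finite data set, the algorithm predicts like a linear combination of $k$ inputs on average.
\item We construct a matching algorithm. As $n$ and $d/n$ grow, the optimal excess risk under a fixed information budget therefore converges to a sparse approximation error.
\item In this limit, for permutation-invariant algorithms and range-based constants, we find the exact risk permitted by a bound of size $b/\sqrt n$. We do so for mutual information, for Jensen-Shannon information and for the best auxiliary distributions. All three risks vanish if instead $d/n\to0$.
\item We evaluate the limit for principal component analysis (PCA), a nonconvex problem on which training on a subsample is suboptimal by a polynomial factor.
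\end{enumerate}

Sample compression is known to imply small CMI~\cite{SZ,HDMR}, and our first result is a converse of this kind of statement for linear models. The classical representer theorem~\cite{SHS} places a regularized minimizer in the span of all $n$ inputs. Here the algorithm is arbitrary, and its information controls how many inputs are needed. The proof uses the inner-product score and a Gaussian form of the fingerprinting identity from the tracing literature~\cite{BUV,DSSUV}. The new step is to rebuild the predictor from the traced examples and then use the residual as a second test. Our algorithms use the exponential mechanism~\cite{MT} and noisy covariance estimation~\cite{DTTZ}. The PCA calculation follows column sampling arguments from~\cite{FKV,DV}.

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B_d$ for the unit ball of $\R^d$. The letter $C$ denotes constants that depend only on the parameters $r$ and $\kappa$ introduced below.

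\section{Problem Formulation}

Fix an integer $r\ge1$ and a standard Borel label space $\mathcal Y$. Examples $z=(x,y)$ lie in $\cZ_d=\mathbb B_d\times\mathcal Y$, and hypotheses lie in $\cW_d=\{w\in\R^{d\times r}:\|w\|\le1\}$. The loss is
\[
\ell(w,z)=g(w^\top x,y),
\]
where $g:\mathbb B_r\times\mathcal Y\to[0,1]$ is a fixed Borel function that is $\kappa$-Lipschitz in its first argument. After rescaling, this covers hinge, ramp and logistic losses, PCA, and Lipschitz networks in which a first layer of width $r$ is trained.

An algorithm is a Markov kernel $P_{W|S}$ from $\cZ_d^n$ to $\cW_d$, applied to $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. It is \emph{permutation-invariant} if the kernel does not depend on the order of the examples. The population and empirical risks are $L_P(w,\mu)$ and $L_E(w,S)$, and $\overline{\mathrm{gen}}=\E[L_P(W,\mu)-L_E(W,S)]$. The excess risk of a hypothesis and the worst-case excess risk of the algorithm are
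\[
\cE(w,\mu)=L_P(w,\mu)-\min_{v\in\cW_d}L_P(v,\mu),\qquad \cE^\star=\sup_\mu\E\,\cE(W,\mu).
\]

Maurer's contraction inequality~\cite{Maurer} states that $\E\sup_f\sum_i\sigma_ih_i(f(x_i))\le\sqrt2\kappa\,\E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i)$ for $\kappa$-Lipschitz $h_i$, vector-valued $f$ and independent uniform signs. The columns of $w$ have norm at most one, so symmetrization gives, for a sample $S'$ of size $m$ in any dimension,
\begin{equation}\label{eq:uc}
\E\sup_{w\in\cW_d}\big(L_P(w,\mu)-L_E(w,S')\big)\le\Delta_m:=\frac{2\sqrt2\,\kappa r}{\sqrt m}.
\end{equation}
The same holds with the opposite sign.

Let $P_i=P_{W,Z_i}$, $Q=P_W\otimes\mu$ and $M_i=(P_i+Q)/2$. The mutual, lautum, Jensen-Shannon and Hellinger informations are
\begin{align*}
I(W;Z_i)&=KL(P_i\|Q),& I_{\JS}(W;Z_i)&=\tfrac12KL(P_i\|M_i)+\tfrac12KL(Q\|M_i),\\
L(W;Z_i)&=KL(Q\|P_i),& I_H(W;Z_i)&=\textstyle\int(\sqrt{dP_i}-\sqrt{dQ})^2 .
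\end{align*}
A loss in $[0,1]$ is $\frac12$-subgaussian under every distribution. With this constant, the results of~\cite{BZV}, \cite[Corollary~1]{ATR} and \cite[Theorem~1]{ATR} bound $|\overline{\mathrm{gen}}|$ by, respectively,
\begin{gather*}
B_{\MI}=\frac1n\sum_{i=1}^n\sqrt{\tfrac12I(W;Z_i)},\qquad
B_{\JS}=\frac1n\sum_{i=1}^n\sqrt{2I_{\JS}(W;Z_i)},\\
B_{\aux}=\frac1n\sum_{i=1}^n\inf_{\widehat P}\Big(\sqrt{\tfrac12KL(Q\|\widehat P)}+\sqrt{\tfrac12KL(P_i\|\widehat P)}\Big).
\end{gather*}
The auxiliary distribution $\widehat P$ may depend on $i$, on $\mu$ and on the algorithm. Since $M_i$ minimizes the sum of the two divergences, we have $B_{\aux}\le B_{\JS}\le\sqrt2B_{\MI}$. In the other direction,
\begin{equation}\label{eq:hell}
I_{\JS}\ge\frac{\log2}2I_H,\qquad I\ge I_H,\qquad B_{\aux}\ge\frac1n\sum_{i=1}^n\sqrt{\tfrac12I_H(W;Z_i)}.
\end{equation}
The first inequality is the bound $-t\log t-(1-t)\log(1-t)\le2\log2\sqrt{t(1-t)}$ from~\cite{Lin}, applied to $t=dP_i/d(P_i+Q)$ and integrated. The other two hold because KL divergence dominates the squared Hellinger distance, and the Hellinger distance satisfies the triangle inequality.

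We next define the sparse approximation error. Let $\nu$ be a finitely supported distribution on $\cZ_p$. For $v\in\cW_p$, let $s_\nu(v)$ be the least number of inputs from the support of $\nu$ whose span contains the columns of $v$. We call these inputs \emph{support vectors}. Thus $s_\nu(0)=0$, and $s_\nu(v)=\infty$ if there are no such inputs. For integers $j\ge0$ and real $k\ge0$, put
\[
\varepsilon_j(\nu)=\min_{s_\nu(v)\le j}\cE(v,\nu),\qquad
\Phi_\nu(k)=\min_{\E J\le k}\E\,\varepsilon_J(\nu),\qquad
\Phi(k)=\sup_{p,\,\nu}\Phi_\nu(k),
\]
where $J$ ranges over random nonnegative integers. The function $\Phi$ depends only on $g$.

Each $\Phi_\nu$ is convex and nonincreasing. Since $\varepsilon_j\in[0,1]$, we also have $\Phi_\nu(k)\ge\Phi_\nu(0)-k$. Hence $\Phi_\nu$ and $\Phi$ are $1$-Lipschitz. Projecting a hypothesis onto the span of the inputs changes no loss, so $\Phi_\nu$ is unchanged when that span is embedded isometrically in another Euclidean space.

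\section{Main Results}

Our first theorem assumes nothing about accuracy. For a $d\times p$ matrix $O$ with orthonormal columns, let $O\nu$ be the law of $(OX,Y)$ when $(X,Y)\sim\nu$. Let $\mathsf T(\mu,\mu')$ be the infimum of $\E\|X-X'\|$ over couplings of $\mu$ and $\mu'$ in which the labels agree.

\begin{theorem}\label{th:rep}
Suppose that an algorithm satisfies $\sum_iI_H(W;Z_i)\le k$ for every distribution on $\cZ_d$. Let $\nu$ be uniform on a list of $p$ points of $\cZ_p$, and suppose that
\[
\delta:=\frac{p+(1+k)n+k^2\log d}{d}\le1 .
\]
Then there are a random $d\times p$ matrix $O$ with orthonormal columns, a random distribution $\mu$ on $\cZ_d$ and a random $V\in\cW_p$ such that the output $W$ on a sample from $\mu$ satisfies
\begin{equation}\label{eq:rep}
\E\,\mathsf T(\mu,O\nu)\le C\delta^{1/4},\qquad
\E\|O^\top W-V\|\le C\delta^{1/4},\qquad
\E\,s_\nu(V)\le k+\frac Cd .
\end{equation}
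If the assumption holds with $I$ in place of $I_H$, then also $\E\,s_\nu(V)\le(k+C)/\log d$.
\end{theorem}

The hypothesis $W$ predicts on the embedded input $Ox$ through $(O^\top W)^\top x$. Its predictions are therefore close to those of a hypothesis with about $k$ support vectors on average. By~\eqref{eq:hell}, each support vector costs at least $(\log2)/2$ nats of Jensen-Shannon information. The next theorem shows that this price is asymptotically sufficient, even when the support vectors and their coefficients are selected from the data.

\begin{theorem}\label{th:ach}
For all $n\ge2$, $d\ge1$ and $k\ge0$, there is a permutation-invariant algorithm with $\cE^\star\le\Phi(k)+C(1+k)n^{-1/8}$ such that, for every $\mu$,
\[
\sum_{i=1}^nI_{\JS}(W;Z_i)\le\frac{\log2}2\,k+8n^{-1/4},\qquad
\sum_{i=1}^nL(W;Z_i)\le k+8n^{-1/4}.
\]
\end{theorem}

Theorem~\ref{th:rep} yields the matching finite-sample lower bound.

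\begin{corollary}\label{co:low}
Let $d\ge2$ and $\delta_0=((1+k)n+k^2\log d)/d$. Every algorithm with $\sup_\mu\sum_iI_H(W;Z_i)\le k$, and in particular every algorithm with $\sup_\mu\sum_iI_{\JS}(W;Z_i)\le(k\log2)/2$, satisfies
\[
\cE^\star\ge\Phi(k)-C\delta_0^{1/6}.
\]
If $\sup_\mu\sum_iI(W;Z_i)\le k$, then $\cE^\star\ge\Phi(0)-(k+C)/\log d-C\delta_0^{1/6}$.
\end{corollary}

We can now compare the three generalization bounds. By~\eqref{eq:uc}, the generalization error is always $O(n^{-1/2})$, so we ask for bounds of this order. For $\bullet\in\{\MI,\JS,\aux\}$, let $\mathcal R_\bullet(b)$ be the infimum of $\cE^\star$ over permutation-invariant algorithms with $\sup_\mu B_\bullet\le b/\sqrt n$.

\begin{corollary}\label{co:lim}
Fix $k,b>0$, and let $n\to\infty$ and $d/n\to\infty$.
\begin{enumerate}
\item[(a)] The infimum of $\cE^\star$ over all algorithms with $\sup_\mu\sum_iI_{\JS}(W;Z_i)\le(k\log2)/2$ converges to $\Phi(k)$.
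\item[(b)] We have
\[
\mathcal R_{\MI}(b)\to\Phi(0),\qquad
\mathcal R_{\JS}(b)\to\Phi\Big(\frac{b^2}{\log2}\Big),\qquad
\mathcal R_{\aux}(b)\to\Phi(2b^2).
\]
The last limit is attained by the lautum choice $\widehat P=P_{W,Z_i}$.
\end{enumerate}
\end{corollary}

The value $\Phi(0)$ is the worst-case excess risk of the zero predictor, whereas $\Phi(k)\to0$ as $k\to\infty$ by~\eqref{eq:list} below. So a large enough $b$ makes any fixed accuracy compatible with the Jensen-Shannon bound, and no $b$ helps the mutual information bound. Optimizing over all auxiliary distributions has the same effect as multiplying $b$ in the Jensen-Shannon bound by $\sqrt{2\log2}\approx1.177$.

Part (b) needs permutation invariance. An algorithm that reads only the first $m$ examples has $B_{\JS}\le\sqrt{2\log2}\,m/n$. Corollary~\ref{co:low} still constrains such algorithms, because $I_{\JS}\le\log2$ and~\eqref{eq:hell} give $\sum_iI_H(W;Z_i)\le\sqrt{2/\log2}\;nB_{\JS}$.

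The next result shows that the sample size is the correct threshold for the dimension.

\begin{proposition}\label{pr:low}
Fix $b>0$. If $d/n\to0$, then $\mathcal R_{\MI}(b)$, $\mathcal R_{\JS}(b)$ and $\mathcal R_{\aux}(b)$ all converge to zero.
\end{proposition}

Finally, we evaluate $\Phi$ for rank-$r$ PCA.

\begin{proposition}\label{pr:pca}
Let $g(t,y)=1-\|t\|^2$. Then $\Phi(k)\ge(1+\sqrt{k/r})^{-2}$ for all $k\ge0$, and $\Phi(k)\le r/k$ for all integers $k\ge1$. If $r=1$, then $\Phi(k)=(1+\sqrt k)^{-2}$ for all integers $k\ge0$.
\end{proposition}

\section{Proofs}

We use three standard facts.
\begin{itemize}
\item[(F1)] For $0<\eta\le1$, the set $\cW_j$ contains an $\eta$-net in operator norm of size at most $(3/\eta)^{jr}$.
\item[(F2)] If $\pi\propto e^{-\lambda F}$ on a set of size $M$, then $\E_\pi F\le\min F+(\log M)/\lambda$.
\item[(F3)] Let $U$ be $d\times p$, with $p\le d$ and independent $\mathcal N(0,1/d)$ entries. Then $\E\|U\|\le1+\sqrt{p/d}$. With probability at least $1-2e^{-dt^2/2}$, all singular values of $U$ are within $\sqrt{p/d}+t$ of one~\cite{DS}.
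\end{itemize}

\subsection{Proof of Theorem~\ref{th:rep}}

The condition $\delta\le1$ implies $d\ge2$ and $p,n,k\le d$. We also have $\delta\ge1/d$. Set
\[
\gamma=\delta^{1/4},\qquad N=pd^5,\qquad \tau=\sqrt{20r(\log d)/d}\le C.
\]

\emph{Step 1: the data distribution.}
Let $(x_a,y_a)_{a\le N}$ be the list defining $\nu$, with each entry repeated $d^5$ times. Let $U\in\R^{d\times p}$ and $\xi_1,\dots,\xi_N\in\R^d$ have independent $\mathcal N(0,1/d)$ entries, and write $\Omega=(U,\xi_1,\dots,\xi_N)$. Define
\[
\tilde x_a=Ux_a+\gamma\xi_a,\qquad z_a=\Big(\frac{\tilde x_a}{\max\{1,\|\tilde x_a\|\}},\,y_a\Big),\qquad O=U(U^\top U)^{-1/2}.
\]
Let $\mu$ be uniform on the points $z_a$. These are almost surely distinct, because $d\ge2$.

By (F3), $\E\|U-O\|\le4\sqrt{p/d}$. Projection onto $\mathbb B_d$ is nonexpansive and fixes $Ox_a$, so the input of $z_a$ is within $\|U-O\|+\gamma\|\xi_a\|$ of $Ox_a$. This proves the first bound in~\eqref{eq:rep}.

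Let $a_0,a_1,\dots,a_n$ be independent uniform indices, independent of $\Omega$, and run the algorithm on $Z_i=z_{a_i}$ for $1\le i\le n$. Let $\mathsf P_i$ be the law of $(\Omega,W,a_i)$, and let $\mathsf Q$ be the law of $(\Omega,W,a_0)$. Their squared Hellinger distance $h_i^2$ is the average over $\Omega$ of $I_H(W;Z_i)$ computed under $\mu$. Hence
\begin{equation}\label{eq:budget}
\sum_{i=1}^nh_i^2\le k .
\end{equation}

\emph{Step 2: the sparse predictor.}
Define
\[
\zeta_a=W^\top\xi_a\in\R^r,\qquad \cA=\{a\le N:\|\zeta_a\|>\tau\},\qquad \widetilde V=\frac1\gamma\sum_{a\in\cA}x_a\zeta_a^\top .
\]
All three are functions of $(\Omega,W)$ alone. Condition on the indices and take $a\notin\{a_1,\dots,a_n\}$. Then $\xi_a$ is independent of $W$. Given $W$, each coordinate of $\zeta_a$ is a centered Gaussian with variance at most $1/d$. So, conditionally on the indices,
\begin{equation}\label{eq:null}
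\E\|\zeta_a\|^2\le r/d,\qquad \Pr(a\in\cA)\le2re^{-d\tau^2/(2r)}=2rd^{-10}.
\end{equation}
Let $G$ be the event that $a_1,\dots,a_n$ are distinct and $\cA\subseteq\{a_1,\dots,a_n\}$. By~\eqref{eq:null},
\begin{equation}\label{eq:good}
\Pr(G^c)\le\frac{n^2}N+2rNd^{-10}\le Cd^{-3},\qquad q:=\Pr(a_0\in\cA)\le\frac nN+2rd^{-10}\le Cd^{-4}.
\end{equation}

Put $V=\mathbf 1_G\widetilde V/\max\{1,\|\widetilde V\|\}\in\cW_p$. Then $s_\nu(V)\le\sum_{i=1}^n\mathbf 1\{a_i\in\cA\}$. The triangle inequality in $L^2$ gives $\sqrt{\Pr(a_i\in\cA)}\le h_i+\sqrt q$. Therefore
\[
\E\,s_\nu(V)\le(\sqrt k+\sqrt{nq})^2\le k+C/d,
\]
which is the third bound in~\eqref{eq:rep}.

Under the mutual information assumption, \eqref{eq:budget} still holds, and $\sum_iKL(\mathsf P_i\|\mathsf Q)\le k$. The Donsker--Varadhan inequality for the function $(\log d)\mathbf 1\{a\in\cA\}$ gives $(\log d)\Pr(a_i\in\cA)\le KL(\mathsf P_i\|\mathsf Q)+qd$. Summing over $i$ yields $\E\,s_\nu(V)\le(k+C)/\log d$.

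\emph{Step 3: the scores determine the predictions.}
Condition on distinct indices $a_1,\dots,a_n$, and let
\[
R=\gamma U-\sum_{i=1}^n\xi_{a_i}x_{a_i}^\top\in\R^{d\times p}.
\]
The covariance of row $t$ of $R$ with coordinate $t$ of $\tilde x_{a_j}$ is $(\gamma x_{a_j}-\gamma x_{a_j})/d=0$. That row is independent of all the other coordinates of $\tilde x_{a_j}$. The variables are jointly Gaussian, so $R$ is independent of the training set, and hence of $W$.

The rows of $R$ are independent and centered, each with mean squared norm at most $(p+n)/d$. Since $\|W\|_F^2\le r$, we get $\E\|R^\top W\|_F^2\le r(p+n)/d$. Removing the conditioning gives
\begin{equation}\label{eq:stein}
\E\big[\mathbf 1_G\|R^\top W\|_F\big]\le\sqrt{r\delta}.
\end{equation}
Let $D=U^\top W-\widetilde V$ be the residual. Since $R^\top W=\gamma U^\top W-\sum_ix_{a_i}\zeta_{a_i}^\top$, on $G$ we have
\begin{equation}\label{eq:res}
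\gamma D=R^\top W+\sum_{i=1}^n\mathbf 1\{a_i\notin\cA\}\,x_{a_i}\zeta_{a_i}^\top .
\end{equation}

\emph{Step 4: the residual is small.}
The direction $\widehat D=D/\|D\|_F$, taken to be zero if $D=0$, is a function of $(\Omega,W)$. So
\[
\varphi(a)=\mathbf 1\{a\notin\cA\}\,x_a^\top\widehat D\,\zeta_a
\]
is a function of $(\Omega,W,a)$ and can be used to compare $\mathsf P_i$ with $\mathsf Q$. It satisfies $|\varphi(a)|\le\min\{\tau,\|\zeta_a\|\}$. Taking the inner product of~\eqref{eq:res} with $\widehat D$ and using~\eqref{eq:stein}, we obtain
\begin{equation}\label{eq:test}
\gamma\,\E\big[\mathbf 1_G\|D\|_F\big]\le\sqrt{r\delta}+\sum_{i=1}^n\E\varphi(a_i)+n\tau\Pr(G^c).
\end{equation}

Condition on indices with $a_0\notin\{a_1,\dots,a_n\}$. Replacing $\xi_{a_0}$ by $-\xi_{a_0}$ preserves the law of $(\Omega,W)$ and leaves $\cA$ unchanged. If $a_0\notin\cA$, it also leaves $D$ unchanged, and so it reverses the sign of $\varphi(a_0)$. If $a_0\in\cA$, then $\varphi(a_0)=0$. The conditional mean of $\varphi(a_0)$ is therefore zero. Together with~\eqref{eq:null}, this gives
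\[
|\E\varphi(a_0)|\le\frac{\tau n}N,\qquad \E\varphi(a_0)^2\le\frac rd+\frac{\tau^2n}N\le\frac Cd .
\]
Apply the identity $s-t=2\sqrt t(\sqrt s-\sqrt t)+(\sqrt s-\sqrt t)^2$ to the densities of $\mathsf P_i$ and $\mathsf Q$. By the Cauchy--Schwarz inequality,
\[
\E\varphi(a_i)\le\E\varphi(a_0)+2h_i\sqrt{\E\varphi(a_0)^2}+\tau h_i^2 .
\]
Summing over $i$ and using~\eqref{eq:budget} yields
\[
\sum_{i=1}^n\E\varphi(a_i)\le\frac{\tau n^2}N+C\sqrt{\frac{nk}d}+\tau k\le C\sqrt\delta .
\]
Now~\eqref{eq:good} and~\eqref{eq:test} give $\E[\mathbf 1_G\|D\|_F]\le C\sqrt\delta/\gamma=C\delta^{1/4}$.

Finally, $\|O^\top W\|\le1$, so on $G$ we have
\[
\|V-O^\top W\|\le2\|\widetilde V-O^\top W\|\le2\|D\|_F+2\|U-O\|.
\]
Outside $G$ the left side is at most one. Taking expectations proves the second bound in~\eqref{eq:rep}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:ach}}

\emph{The algorithm.}
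Let $m=\lfloor n^{1/4}\rfloor$. Draw an ordered pool $S'=(Z'_1,\dots,Z'_m)$ from $S$ uniformly without replacement, and let $\hat\nu$ be its empirical distribution. Only the pool is used, so the algorithm is permutation-invariant.

For $T\subseteq\{1,\dots,m\}$, let $O_T$ be the $d\times|T|$ matrix obtained by Gram--Schmidt orthonormalization of the inputs indexed by $T$, with a zero column for each dependent input. A \emph{description of size $j$} is a pair $(T,c)$, where $|T|=j$ and $c$ belongs to a fixed $1/m$-net of $\cW_j$. It describes the hypothesis $O_Tc\in\cW_d$. The one description of size zero describes $0$. By (F1), there are at most $(3m)^{j(r+1)}$ descriptions of size $j$.

For $0\le j\le m$, let $\pi_j(T,c)\propto\exp(-mL_E(O_Tc,S'))$ on descriptions of size $j$, and let $\bar L_j$ be the mean empirical risk under $\pi_j$. The laws of $J\in\{0,\dots,m\}$ with $\E J\le k$ form a fixed polytope. Take the first vertex, in a fixed ordering, that minimizes $\E\bar L_J$. Draw $J$ from it, draw $(T,c)\sim\pi_J$, and output $W=O_Tc$.

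\emph{Risk.}
If $s_{\hat\nu}(v)\le j\le m$, then $v=O_T(O_T^\top v)$ for some $T$ of size $j$, and $O_T^\top v\in\cW_j$. So (F2) gives
\[
\bar L_j\le\min_wL_E(w,S')+\varepsilon_j(\hat\nu)+\frac\kappa m+\frac{j(r+1)\log(3m)}m .
\]
Since $\varepsilon_m(\hat\nu)=0$, the minimum defining $\Phi_{\hat\nu}(k)$ is attained with $J\le m$. Also $\Phi_{\hat\nu}\le\Phi$ and $\E\min_wL_E(w,S')\le\min_wL_P(w,\mu)$. With~\eqref{eq:uc}, we obtain
\[
\cE^\star\le\Phi(k)+\frac{\kappa+k(r+1)\log(3m)}m+\Delta_m\le\Phi(k)+C(1+k)n^{-1/8}.
\]

\emph{Information.}
Let $\beta=m/n\le1/2$. Given that example $i$ is not in the pool, the pair $(W,Z_i)$ has law $Q$. Hence
\[
P_i=(1-\beta)Q+\beta P^{\mathrm{out}}+\beta P^{\mathrm{in}},\qquad
P^{\mathrm{out}}(\cdot)=\frac1m\sum_{t=1}^m\Pr\big((W,Z'_t)\in\cdot\,,\ t\notin T\big),
\]
where $P^{\mathrm{in}}$ is defined in the same way with $t\in T$. The total mass of $P^{\mathrm{in}}$ is $\E J/m\le k/m$.

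For $j<m$, let $\pi_j^{-t}$ be the distribution on descriptions of size $j$ that avoid $t$, with weights $\exp(-\sum_{s\ne t}\ell(O_Tc,Z'_s))$. Losses lie in $[0,1]$, so $\pi_j\le e\,\pi_j^{-t}$ on these descriptions. A hypothesis drawn from $\pi_j^{-t}$ is independent of $Z'_t$. Bound the conditional probability of each value of $J$ by one, sum over $j<m$, and average over $t$. This shows that
\[
P^{\mathrm{out}}\le\Gamma\otimes\mu
\]
for a measure $\Gamma$ on $\cW_d$ of total mass $em\le3m$.

Let $\omega$ and $\lambda$ be the densities of $P_W$ and $\Gamma$ with respect to $P_W+\Gamma$. Let $\rho$ be the density of $P^{\mathrm{out}}$ with respect to $(P_W+\Gamma)\otimes\mu$. We have $\rho(w,z)\le\lambda(w)$. We also have $\int\rho(w,z)\,d\mu(z)\le\omega(w)$, because the first marginal of $P^{\mathrm{out}}$ is at most $P_W$. Thus $P^{\mathrm{out}}$ has density $u=\rho/\omega$ with respect to $Q$, and
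\begin{equation}\label{eq:chi}
\int u^2\,dQ=\int_{\omega>0}\int\frac{\rho^2}{\omega}\,d\mu\,d(P_W+\Gamma)\le\int\lambda\,d(P_W+\Gamma)\le3m .
\end{equation}

The Jensen-Shannon and lautum informations are the $f$-divergences $D_f(P_i\|Q)$ with
\[
f(x)=\tfrac12\big(x\log x-(1+x)\log\tfrac{1+x}2\big)\qquad\text{and}\qquad f(x)=x-1-\log x .
\]
Their slopes at infinity are $c_f=(\log2)/2$ and $c_f=1$, and mass that is singular with respect to $Q$ is charged at rate $c_f$. Both functions satisfy $f(x+y)\le f(x)+c_fy$ for $y\ge0$. Both also satisfy $f(x)\le2(x-1)^2$ for $x\ge1/2$, since $f(1)=f'(1)=0$ and $f''\le4$ there. By~\eqref{eq:chi},
\[
D_f(P_i\|Q)\le\int f(1-\beta+\beta u)\,dQ+c_f\frac{\beta k}m\le2\beta^2(3m+1)+\frac{c_fk}n .
\]
The sum over $i$ is at most $c_fk+8m^3/n\le c_fk+8n^{-1/4}$. \hfill$\square$

\subsection{Proof of Corollary~\ref{co:low}}

We first reduce to short lists. Let $\nu_0$ be finitely supported, in any dimension, with risk minimizer $w^*$. Let $\nu$ be the empirical distribution of $p$ independent draws from $\nu_0$. For every $v$,
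\[
\cE(v,\nu_0)\le\cE(v,\nu)+\sup_w\big(L_P(w,\nu_0)-L_P(w,\nu)\big)+\big(L_P(w^*,\nu)-L_P(w^*,\nu_0)\big).
\]
By~\eqref{eq:uc}, the last two terms have total expectation at most $\Delta_p$. Moreover $s_{\nu_0}\le s_\nu$. So some realization of $\nu$ satisfies
\begin{equation}\label{eq:list}
\Phi_{\nu_0}(k')\le\Phi_\nu(k')+\Delta_p\qquad\text{for all }k'\ge0 .
\end{equation}
In particular $\Phi(p)\le\Delta_p$. The inputs of $\nu$ span at most $p$ dimensions, so we may regard $\nu$ as a distribution on $\cZ_p$.

We may assume $3\delta_0^{2/3}\le1$, since otherwise both claims hold trivially for large $C$. Take $p=\lceil d^{1/3}\rceil$. Since $\delta_0\ge1/d$, we have $\delta=\delta_0+p/d\le3\delta_0^{2/3}\le1$ and $\Delta_p\le C\delta_0^{1/6}$. Apply Theorem~\ref{th:rep} to $\nu$.

Every $w\in\cW_d$ satisfies $|L_P(w,\mu)-L_P(O^\top w,\nu)|\le\kappa\mathsf T(\mu,O\nu)$. The map $w\mapsto O^\top w$ sends $\cW_d$ onto $\cW_p$, so the two minimal risks differ by at most the same amount. Consequently,
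\[
\Phi_\nu\big(\E\,s_\nu(V)\big)\le\E\,\cE(V,\nu)\le\E\,\cE(W,\mu)+2\kappa\,\E\mathsf T(\mu,O\nu)+\kappa\,\E\|O^\top W-V\|\le\cE^\star+C\delta_0^{1/6}.
\]
Insert either bound on $\E\,s_\nu(V)$ from Theorem~\ref{th:rep}, and use that $\Phi_\nu$ is nonincreasing and $1$-Lipschitz. Both claims then follow from~\eqref{eq:list} on taking the supremum over $\nu_0$. \hfill$\square$

\subsection{Proof of Corollary~\ref{co:lim}}

For fixed $k$ we have $\delta_0\to0$, so Corollary~\ref{co:low} gives the lower bound in (a). For any $0\le k'<k$, the algorithm of Theorem~\ref{th:ach} with parameter $k'$ meets the budget for large $n$. Letting $k'\uparrow k$ gives the upper bound, since $\Phi$ is continuous.

For a permutation-invariant algorithm, the laws $P_i$ coincide. Thus $B_{\JS}\le b/\sqrt n$ is equivalent to $\sum_iI_{\JS}(W;Z_i)\le b^2/2$, and the proof of (a) applies with $k=b^2/\log2$.

By~\eqref{eq:hell}, $B_{\aux}\le b/\sqrt n$ implies $\sum_iI_H(W;Z_i)\le2b^2$, so Corollary~\ref{co:low} gives the lower bound $\Phi(2b^2)$. Choosing $\widehat P=P_i$ gives $B_{\aux}\le\sqrt{L(W;Z_1)/2}$. The upper bound then follows from Theorem~\ref{th:ach} with $k'\uparrow2b^2$.

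Finally, $B_{\MI}\le b/\sqrt n$ means $\sum_iI(W;Z_i)\le2b^2$, so Corollary~\ref{co:low} gives the lower bound $\Phi(0)$. The constant output $0$ attains it. Indeed, taking $\nu$ to be a point mass shows that $\ell(0,z)-\ell(w,z)\le\Phi(0)$ for all $w$ and $z$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:low}}

Fix $\eta\in(0,1)$ and let $j=\min\{d,\lceil1/\eta\rceil\}$. Let $\widehat\Sigma=\frac1n\sum_iX_iX_i^\top$ and $\widetilde\Sigma=\widehat\Sigma+\eta\Xi$, where $\Xi$ is $d\times d$ with independent $\mathcal N(0,1/d)$ entries. Let the columns of $O$ be the top $j$ left singular vectors of $\widetilde\Sigma$. Draw $c$ from an $\eta$-net of $\cW_j$ as in (F1), with probability proportional to $\exp(-\lambda L_E(Oc,S))$, where $\lambda=\eta^{-1}jr\log(3/\eta)$. Output $W=Oc$. This algorithm is permutation-invariant.

Let $\Pi$ be the projection onto the orthogonal complement of the columns of $O$. If $j=d$, then $\Pi=0$. Otherwise, singular value number $j+1$ of $\widehat\Sigma$ is at most $\eta$, because $\operatorname{tr}\widehat\Sigma\le1$. In both cases Weyl's inequality gives
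\[
\|\Pi\widehat\Sigma\|\le\|\Pi\widetilde\Sigma\|+\eta\|\Xi\|\le\eta+2\eta\|\Xi\|.
\]
The right side has mean at most $5\eta$ by (F3). For a population minimizer $w^*$,
\[
L_E(OO^\top w^*,S)-L_E(w^*,S)\le\frac\kappa n\sum_i\|w^{*\top}\Pi X_i\|\le\kappa\sqrt{r\|\Pi\widehat\Sigma\|}.
\]
With (F2) and~\eqref{eq:uc}, this yields $\cE^\star\le\kappa\sqrt{5r\eta}+\kappa\eta+\eta+\Delta_n$.

Replacing one example changes $\widehat\Sigma$ by at most $\sqrt2/n$ in Frobenius norm. The KL divergence between the two laws of $\widetilde\Sigma$ is therefore at most $d/(n\eta)^2$. Given $\widetilde\Sigma$, each exponent in the law of $c$ changes by at most $\lambda/n$. By Hoeffding's lemma, the KL divergence between the two laws of $c$ is at most $\lambda^2/(2n^2)$. The chain rule, data processing and joint convexity give
\[
nI(W;Z_i)\le\frac{d}{n\eta^2}+\frac{\lambda^2}{2n}\longrightarrow0
\]
uniformly in $\mu$. Since $B_{\aux}\le B_{\JS}\le\sqrt2B_{\MI}$, all three constraints eventually hold. Now let $\eta\downarrow0$. \hfill$\square$

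\subsection{Proof of Proposition~\ref{pr:pca}}

\emph{Lower bound.}
Fix $\theta\in(0,1)$. Take mutually orthogonal unit vectors $u_j$ and $u_{j,a}$ for $j\le r$ and $a\le N$. Let $\nu$ be uniform on the inputs $\sqrt\theta\,u_j+\sqrt{1-\theta}\,u_{j,a}$. Since $\sum_{j,a}\|w^\top u_{j,a}\|^2\le r$, every hypothesis satisfies
\[
L_P(w,\nu)\ge1-\frac\theta r\sum_j\|w^\top u_j\|^2-\frac2{\sqrt N}.
\]
The hypothesis $(u_1,\dots,u_r)$ has risk $1-\theta$.

Suppose that $w$ is spanned by $k_j$ inputs from group $j$, for $j\le r$. The projection of $u_j$ onto their span has squared norm $k_j\theta/(k_j\theta+1-\theta)$, and this bounds $\|w^\top u_j\|^2$. Therefore
\[
\cE(w,\nu)\ge\frac1r\sum_j\Big(\frac{k_j}{1-\theta}+\frac1\theta\Big)^{-1}-\frac2{\sqrt N}.
\]
The summand is convex and decreasing in $k_j$. Apply Jensen's inequality over $j$ and over the random number of support vectors, and let $N\to\infty$. The claim follows from
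\begin{equation}\label{eq:theta}
\inf_{0<\theta<1}\Big(\frac t{1-\theta}+\frac1\theta\Big)=(1+\sqrt t)^2 .
\end{equation}

\emph{Upper bounds.}
Given $\nu$, let $(\lambda_j,u_j)$ be the top $r$ eigenpairs of $\E_\nu XX^\top$, omitting zero eigenvalues. Draw $X_1,\dots,X_k$ independently from $\nu$, and set $v_j=(k\lambda_j)^{-1}\sum_i\langle X_i,u_j\rangle X_i$. Then $\E v_j=u_j$ and $\E\|v_j-u_j\|^2\le1/(k\lambda_j)$. Let the nonzero columns of $w$ be an orthonormal basis of the span of the $v_j$. For fixed $v_j$,
\[
\E_\nu\big(\|X\|^2-\|w^\top X\|^2\big)\le\E_\nu\Big\|X-\sum_j\langle X,u_j\rangle v_j\Big\|^2=\E_\nu\|X\|^2-\sum_j\lambda_j+\sum_j\lambda_j\|v_j-u_j\|^2 .
\]
The minimal risk is $1-\sum_j\lambda_j$, so $\cE(w,\nu)\le\sum_j\lambda_j\|v_j-u_j\|^2$. This has mean at most $r/k$.

Now let $r=1$, with top eigenpair $(\lambda,u)$. The cases $\lambda=0$ and $k=0$ are immediate. Otherwise draw $X_1,\dots,X_k$ independently with density $\langle x,u\rangle^2/\lambda$ with respect to $\nu$, and set $v=k^{-1}\sum_iX_i/\langle X_i,u\rangle$. Then
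\[
\langle v,u\rangle=1,\qquad \E v=u,\qquad \E\|v\|^2\le1+\frac{1-\lambda}{k\lambda}.
\]
Choose a realization whose squared norm is at most this bound. The hypothesis $w=v/\|v\|$ satisfies $\E_\nu\langle w,X\rangle^2\ge\lambda/\|v\|^2$. Hence, by~\eqref{eq:theta},
\[
\cE(w,\nu)\le\frac{\lambda(1-\lambda)}{k\lambda+1-\lambda}\le(1+\sqrt k)^{-2}.\tag*{$\square$}
\]

\section{Numerical Example}

Consider rank-one PCA. For several target excess risks, the table lists the smallest $b$ for which the limit in Corollary~\ref{co:lim}(b) meets the target. The entries follow from Proposition~\ref{pr:pca} and equal $\sqrt{k\log2}$ and $\sqrt{k/2}$.

\begin{center}
\begin{tabular}{c|c|ccc}
Excess risk & Support vectors $k$ & Mutual information & Jensen-Shannon & Best auxiliary\\\hline
$1/4$ & $1$ & none & $0.833$ & $0.707$\\
$1/9$ & $4$ & none & $1.665$ & $1.414$\\
$1/25$ & $16$ & none & $3.330$ & $2.828$\\
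$1/100$ & $81$ & none & $7.493$ & $6.364$
\end{tabular}
\end{center}

Selecting the support vectors matters in this example. An algorithm that sees only $k$ random examples has worst-case excess risk $\Omega(k^{-1/2})$. This follows from Le Cam's two-point method, applied to two orthogonal inputs with probabilities $\frac12\pm\frac1{8\sqrt k}$. The same Jensen-Shannon budget that pays for revealing these $k$ examples allows excess risk below $1/k$.

The finite-sample bound also applies when the accuracy improves with $n$. Let $d\ge n^5$, fix $c>0$, and suppose that a permutation-invariant algorithm has $\sup_\mu B_{\aux}\le cn^{-1/4}$. Corollary~\ref{co:low} with $k=2c^2\sqrt n$ gives
\[
\cE^\star\ge\frac{1-o(1)}{2c^2\sqrt n}.
\]
In these dimensions, every permutation-invariant algorithm with $\cE^\star=O(n^{-1/2})$ therefore has $\sup_\mu B_{\aux}=\Omega(n^{-1/4})$, although its generalization error is $O(n^{-1/2})$.

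\section{Conclusion}

For norm-bounded linear models with a bounded Lipschitz loss, as $n$ and $d/n$ grow, a fixed worst-case budget of Jensen-Shannon information is equivalent to a budget of support vectors, at $(\log2)/2$ nats each. For permutation-invariant algorithms and range-based constants, this determines the best accuracy compatible with a Jensen-Shannon bound of order $n^{-1/2}$. It also shows that other auxiliary distributions gain exactly a factor $\sqrt{2\log2}$. We have not treated dimensions proportional to $n$, cumulant bounds adapted to the law of the loss, or the sharp value of the bounds for order-dependent algorithms. The algorithm in Theorem~\ref{th:ach} is not computationally efficient.

\end{document}
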